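\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{introcorollary}[introtheorem]{Corollary}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\DD}{\mathbb D}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ox}{\otimes}
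\newcommand{\eps}{\varepsilon}
\newcommand{\Qh}{Q^{\mathrm H}}
\newcommand{\Dh}{D^{\mathrm H}}

\title{Classically simulable R\'enyi divergences\\ with data processing at all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of quantum R\'enyi divergences is classically simulable if every dichotomy (pair of states) has the same divergences as some pair of probability distributions.
The Petz and maximal families are simulable but violate data processing for $\alpha>2$. The minimal family obeys data processing for all $\alpha\ge\frac12$ but is not simulable.
We ask whether one has to choose, and show that one does not.
For finite-dimensional dichotomies with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, we construct an additive, simulable family that is monotone under all positive trace-preserving maps for every $\alpha\in(0,\infty]$.
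It comes from a harmonic map of the half-plane into the positive matrices and has a closed form for qubits.
We also prove constraints on all additive simulable families.
Monotonicity at all large orders forces the rescaled log-likelihood ratio of nearby invertible states to converge to the Bessis--Moussa--Villani measure. Hence the existence of such a family implies Stahl's theorem, which our construction uses.
If the family passes through the Umegaki relative entropy and is monotone on $(1,\beta]$, then $\beta\le2$.
Finally, no simulation that fixes classical dichotomies and respects tensor products preserves convertibility itself.
\end{abstract}

\tableofcontents

\section{Introduction}

A binary statistical experiment, or \emph{dichotomy}, is a pair $(\rho,\sigma)$ of density matrices or a pair $(p,q)$ of probability measures.
We write $(\rho_1,\sigma_1)\to(\rho_2,\sigma_2)$ if a channel maps the first pair to the second, and $\leftrightarrow$ if there are channels in both directions.

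\begin{assumption*}
Throughout, quantum systems are finite-dimensional and dichotomies satisfy $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Classical systems may be continuous, and $p\ll q$.
\end{assumption*}

The R\'enyi divergences of a classical dichotomy are
\begin{equation}
D_\alpha(p,q)=\frac1{\alpha-1}\log Q_\alpha(p,q),\qquad Q_\alpha(p,q)=\int\Big(\frac{dp}{dq}\Big)^\alpha dq,
\end{equation}
with the usual limits at $\alpha=1,\infty$. The letters $D$ and $Q$ are related in this way for all divergences below.
Galke, van Luijk and Wilming \cite{GLW} proved that these divergences are \emph{sufficient}: if they are finite on an open interval of orders, their values there determine the law of $dp/dq$ under $q$, and hence $(p,q)$ up to interconversion.

They also drew attention to a property that divides the known quantum families.
A family $\DD_\alpha$ can be \emph{classically simulated} if for every $(\rho,\sigma)$ there is one classical dichotomy with $\DD_\alpha(\rho,\sigma)=D_\alpha(p,q)$ for all $\alpha$.
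Consider the Petz, maximal (geometric) and minimal (sandwiched) families,
\begin{equation}
Q^{\mathrm P}_\alpha=\tr[\rho^\alpha\sigma^{1-\alpha}],\quad
Q^{\max}_\alpha=\tr\big[\sigma(\sigma^{-\frac12}\rho\sigma^{-\frac12})^\alpha\big],\quad
Q^{\min}_\alpha=\tr\big[(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\big].
\end{equation}
The first is simulated by the Nussbaum--Szko\l a distributions \cite{NS} and the second by Matsumoto's reverse test \cite{Matsumoto}. Both satisfy the data-processing inequality (DPI) for $0<\alpha\le2$ and violate it for $\alpha>2$ \cite{HiaiMosonyi,Zhang}.
The third satisfies the DPI for all $\alpha\ge\frac12$, but it cannot be simulated \cite{GLW}.

Other examples fit the same pattern. The geodesic divergences of Capel and Costa Rico are simulable, and their DPI is established for $\alpha\le2$ \cite{CCR}.
The log-Euclidean family is simulable by Stahl's theorem, recalled below, but violates the DPI for $\alpha>1$ \cite{MO}.
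The hockey-stick R\'enyi divergences are simulable and monotone at every order, but they are not additive \cite{HT,LHC,HMT}.
This suggests a conflict between additivity, data processing and classical simulation. Is there one?

To state the question, call any rule $(\rho,\sigma)\mapsto(p,q)$ from quantum to classical dichotomies a \emph{simulation}, and put $\DD_\alpha(\rho,\sigma):=D_\alpha(p,q)$. We say that the simulation is \emph{admissible at $\alpha$} if $\DD_\alpha$
\begin{enumerate}
\item equals the classical R\'enyi divergence on commuting dichotomies,
\item is additive over tensor products, and
\item satisfies the DPI for quantum channels.
\end{enumerate}
We ask whether a single simulation can be admissible at all orders. To our knowledge this has not been considered before. Our main result is that it can, even if positive maps are allowed in place of channels.

\begin{introtheorem}[Simulation at all orders]\label{thm:main}
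There is a simulation $(\rho,\sigma)\mapsto(p,q)$ with the following properties.
\begin{enumerate}[(a)]
\item\label{it:a} If $[\rho,\sigma]=0$, then $(p,q)\leftrightarrow(\rho,\sigma)$.
\item\label{it:b} The image of $(\rho_1\ox\rho_2,\sigma_1\ox\sigma_2)$ is interconvertible with $(p_1\ox p_2,q_1\ox q_2)$.
\item\label{it:c} The divergences $\Dh_\alpha(\rho,\sigma):=D_\alpha(p,q)$ satisfy
\[
\Dh_\alpha\big(T(\rho),T(\sigma)\big)\le\Dh_\alpha(\rho,\sigma)\qquad\forall\alpha\in(0,\infty]
\]
for every positive trace-preserving map $T$.
\item\label{it:d} If $\rho$ and $\sigma$ are invertible, the image of $(\sigma,\rho)$ is interconvertible with $(q,p)$.
\end{enumerate}
\end{introtheorem}

In particular, the complete monotonicity inequalities of \cite{GLW}, which hold for simulable families and fail for the minimal one, are compatible with additivity and with the DPI at every order.

We call $\Dh_\alpha$ the \emph{harmonic R\'enyi divergences} because of the following construction. The positive definite matrices carry their usual affine-invariant metric, and $\HH$ is the upper half-plane with coordinate $z=x+iy$.

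\begin{introtheorem}\label{thm:pencil}
Let $\rho,\sigma$ be positive definite $d\times d$ matrices. There is a unique bounded harmonic map $h$ from $\HH$ to the positive definite matrices with boundary values
\begin{equation}\label{eq:bc}
\sigma\ \text{ on }(-\infty,0),\qquad \one\ \text{ on }(0,1),\qquad \rho\ \text{ on }(1,\infty).
\end{equation}
Moreover, there are real symmetric $d\times d$ matrices $A,B$ such that
\begin{equation}\label{eq:Qdef}
\Qh_\alpha(\rho,\sigma):=\tr\exp\big(\pi\alpha(1-\alpha)\,(h^{-1}\partial_yh)(\alpha)\big)=\tr e^{\alpha A+(1-\alpha)B}
\end{equation}
for all $\alpha\in\RR\setminus\{0,1\}$. The matrices $A$, $B$ and $A-B$ have the same eigenvalues, with multiplicity, as $\log\rho$, $\log\sigma$ and $\log(\sigma^{-1/2}\rho\sigma^{-1/2})$, respectively.
\end{introtheorem}

The order $\alpha$ is thus a point on the boundary of the half-plane, and a single application of the maximum principle gives the DPI at all orders.
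The classical dichotomy comes from the right-hand side of \eqref{eq:Qdef}. It is the Laplace transform of a positive measure by Stahl's proof \cite{Stahl} of the Bessis--Moussa--Villani (BMV) conjecture \cite{BMV}.
For invertible qubit states, let $e^{2a},e^{2b},e^{2c}$ be the ratios of the larger to the smaller eigenvalue of $\rho$, $\sigma$ and $\sigma^{-1}\rho$. Then
\begin{equation}\label{eq:qubit}
\Qh_\alpha(\rho,\sigma)=2(\det\rho)^{\frac\alpha2}(\det\sigma)^{\frac{1-\alpha}2}\cosh\sqrt{\alpha a^2+(1-\alpha)b^2-\alpha(1-\alpha)c^2}.
\end{equation}

The closest earlier work on the construction is Roy's classification of the additive quantum R\'enyi divergences of invertible states at a fixed order \cite{Roy}. It assigns matrices, including the identity, to arcs of a circle and applies complex interpolation (see also \cite{CCRSW}).
Our problem is to choose one divergence at each order so that together they form a single Laplace transform. We use boundary data of the same kind, but extend them harmonically and study the dependence on the boundary point.
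Two further ideas are borrowed. The holomorphic invariants of a harmonic map are familiar from the Hopf differential and Hitchin's work \cite{Hitchin}. Our proof of the DPI builds on Beigi's interpolation argument \cite{Beigi}, as adapted to positive maps by M\"uller-Hermes and Reeb \cite{MHR}.
The mere existence of Hermitian matrices with the three spectra in Theorem~\ref{thm:pencil} follows from a theorem of Klyachko \cite{Klyachko}.

One may wonder whether a tool as deep as Stahl's theorem is needed. It is, because every solution of our problem contains the BMV measure.

\begin{introtheorem}\label{thm:bmv}
Let a simulation be admissible at all sufficiently large finite orders. For an invertible state $\sigma$ and a Hermitian $K$ with $\tr[\sigma K]=0$, put
\begin{equation}\label{eq:rhoeps}
\rho_\eps=\sigma^{1/2}(\one+\eps K)\sigma^{1/2},
\end{equation}
and let $(p_\eps,q_\eps)$ be the image of $(\rho_\eps,\sigma)$. As $\eps\downarrow0$, the law of $\eps^{-1}\log(dp_\eps/dq_\eps)$ under $q_\eps$ converges weakly to a probability measure $\mu_{\sigma,K}$ on $(-\infty,\lambda_{\max}(K)]$ with
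\begin{equation}\label{eq:bmvlimit}
\int e^{tx}\,d\mu_{\sigma,K}(x)=\tr e^{\log\sigma+tK}\qquad\forall t>0.
\end{equation}
\end{introtheorem}

The proof does not use Stahl's theorem, so the existence of such a simulation implies the BMV conjecture.
The threshold $\alpha=2$ in the older examples also has a meaning. It cannot be passed if the simulation is to reproduce the Umegaki relative entropy $D(\rho,\sigma)=\tr[\rho(\log\rho-\log\sigma)]$.

\begin{introtheorem}\label{thm:umegaki}
Let a simulation be admissible at all $\alpha\in(1,\beta]$, where $1<\beta<\infty$. If $\DD_1(\rho,\sigma)=D(\rho,\sigma)$ for all invertible qubit states, then $\beta\le2$.
\end{introtheorem}

The Nussbaum--Szko\l a distributions attain $\beta=2$, so they are optimal in this sense.
Finally, one might hope to strengthen part \ref{it:c} of Theorem~\ref{thm:main} so that every quantum conversion yields a classical conversion. This is impossible, but it becomes true at every rate below one.

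\begin{introtheorem}\label{thm:nogo}
No simulation with properties \ref{it:a} and \ref{it:b} of Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:functor}
(\rho_1,\sigma_1)\to(\rho_2,\sigma_2)\quad\Longrightarrow\quad(p_1,q_1)\to(p_2,q_2)
\end{equation}
for all dichotomies.
\end{introtheorem}

\begin{introcorollary}\label{cor:rate}
Let $\rho_1,\sigma_1$ be invertible, and let a positive trace-preserving map take them to $\rho_2,\sigma_2$. For every $R\in(0,1)$ and all sufficiently large $n$, the simulation constructed for Theorem~\ref{thm:main} satisfies $(p_1,q_1)^{\ox n}\to(p_2,q_2)^{\ox\lfloor Rn\rfloor}$.
\end{introcorollary}

\textbf{Application to thermodynamics:}
If $\sigma$ is a Gibbs state, the R\'enyi divergences of states commuting with $\sigma$ are, up to normalization, the free energies in the second laws of \cite{Brandao}.
Theorem~\ref{thm:main} assigns to every state, including those with coherence between energy levels, a state of a classical system. The assignment respects the composition of independent systems, and the classical states obey the second laws of all positive orders under Gibbs-preserving maps.
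By Theorem~\ref{thm:nogo}, no such assignment can always obey thermo-majorization as well.

\paragraph{Structure of the paper:}
Section~\ref{sec:harmonic} proves Theorem~\ref{thm:pencil}, and Section~\ref{sec:div} proves Theorem~\ref{thm:main}.
Section~\ref{sec:constraints} contains the remaining results. Apart from Corollary~\ref{cor:rate}, it is independent of the construction.

\section{Structure of harmonic maps with three boundary values}\label{sec:harmonic}

Let $\PP=\PP_d$ be the manifold of positive definite $d\times d$ matrices, where a tangent vector $Y$ at $M$ has squared length $\tr[(M^{-1}Y)^2]$.
It is complete, simply connected and non-positively curved. Its geodesics are the curves $s\mapsto Ge^{sV}G^*$ with $G$ invertible and $V$ Hermitian. The maps $M\mapsto GMG^*$ and $M\mapsto M^{-1}$ are isometries, and the distance $\delta$ is convex on $\PP\times\PP$ \cite[Ch.~6]{Bhatia}. Convexity always refers to geodesics, and boundedness in $\PP$ refers to $\delta$.

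A smooth map $h$ from a planar domain to $\PP$ is \emph{harmonic} if
\begin{equation}\label{eq:harm}
\partial_x(h^{-1}\partial_xh)+\partial_y(h^{-1}\partial_yh)=0.
\end{equation}
This condition is preserved by isometries of $\PP$ and by conformal and anti-conformal changes of the variable. We use two standard results.
\begin{enumerate}[(H1)]
\item Every smooth map from the boundary of a disc to $\PP$ has a harmonic extension that is smooth on the closed disc \cite{Hamilton}.
\item A locally uniform limit of harmonic maps into $\PP$ is harmonic, and all derivatives converge locally uniformly. This follows from the interior gradient estimate \cite{Cheng} and elliptic regularity.
\end{enumerate}
We use the maximum principle in its extended form: for a subharmonic function that is bounded above, finitely many boundary points may be ignored.

We also need the following well-known fact for functions that are not smooth.

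\begin{lemma}\label{lem:sub}
Let $U$ be an open convex subset of a product of spaces $\PP_d$ and $\RR$. If $F:U\to\RR$ is continuous and convex and $k$ is a harmonic map from a planar domain into $U$, then $F\circ k$ is subharmonic. In particular, $\delta(h_1,h_2)$ is subharmonic for harmonic maps $h_1,h_2$.
\end{lemma}

\begin{proof}
Fix $z_0$ and put $m=k(z_0)$. The function $F$ has a subgradient $v$ at $m$, that is, $F(\exp_m\xi)\ge F(m)+\langle v,\xi\rangle$ \cite[Ch.~3]{Udriste}.
In normal coordinates at $m$ the Christoffel symbols vanish at the origin, so $\xi=\exp_m^{-1}\circ k$ satisfies $\Delta\xi(z_0)=0$.
Thus $F\circ k$ is touched from below at every point by a smooth function whose Laplacian vanishes there.
Consequently $F\circ k+\eps|z|^2-u$ has no local maximum if $\eps>0$ and $u$ is a harmonic function. Letting $\eps\to0$ gives the comparison principle that defines subharmonicity.
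\end{proof}

\begin{lemma}\label{lem:exist}
There is a unique bounded harmonic map $h:\HH\to\PP$ that extends continuously to $\RR\setminus\{0,1\}$ with the values \eqref{eq:bc}. If $W$ is its value on one of the three intervals, then
\begin{equation}\label{eq:reflect}
h(\bar z):=Wh(z)^{-1}W
\end{equation}
continues $h$ harmonically across that interval.
\end{lemma}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:sub} and the maximum principle. These also show that uniformly convergent boundary data on a disc have uniformly convergent harmonic extensions. By (H1) and (H2), the Dirichlet problem on a disc is therefore uniquely solvable for continuous data.

Map $\HH$ conformally onto a disc. Let $E_n$ be the union of three arcs of length $1/n$ centered at the images of $0,1,\infty$.
Choose continuous boundary data with values in a fixed ball of $\PP$ that agree with \eqref{eq:bc} outside $E_n$. The solutions $h_n$ take values in the same ball.
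For $m\ge n$, the function $\delta(h_m,h_n)$ is at most a constant times the harmonic measure of $E_n$. This tends to zero uniformly on compact subsets of the closed disc that avoid the three points. By (H2), the limit of the $h_n$ is the required map.

For the last claim, take a closed disc whose diameter lies in the given interval, and extend $h$ to it continuously by \eqref{eq:reflect}. Let $k$ be the harmonic map with the same values on the circle.
By uniqueness, $k(\bar z)=Wk(z)^{-1}W$. On the diameter this says $(W^{-1/2}kW^{-1/2})^2=\one$, so $k=W$ there.
Hence $k=h$ on the boundary of each half-disc, and therefore inside.
\end{proof}

Thus $h$ is smooth up to $\RR\setminus\{0,1\}$. With $\partial=\frac12(\partial_x-i\partial_y)$, define
\begin{equation}
\Phi(z)=2\pi i\,z(1-z)\,h(z)^{-1}\partial h(z).
\end{equation}
Since $\partial_xh=0$ on the real axis,
\begin{equation}\label{eq:Phireal}
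\Phi(\alpha)=\pi\alpha(1-\alpha)(h^{-1}\partial_yh)(\alpha),\qquad\alpha\in\RR\setminus\{0,1\}.
\end{equation}
This matrix is similar to a Hermitian one, so its eigenvalues are real.
We will show that its characteristic polynomial is a polynomial in $\alpha$ as well, and then apply the following theorem, formerly the Lax conjecture.

\begin{theorem}[Helton--Vinnikov \cite{HV}, Lewis--Parrilo--Ramana \cite{LPR}]\label{thm:lax}
Let $P(\lambda,z,w)$ be a real homogeneous polynomial of degree $d$ with $P(1,0,0)=1$. Suppose that $\lambda\mapsto P(\lambda,z,w)$ has only real roots for all $z,w\in\RR$. Then $P=\det(\lambda\one-zC-wB)$ for some real symmetric $d\times d$ matrices $B,C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
Put $\phi=h^{-1}\partial h$ and $\psi=h^{-1}\bar\partial h$. Equation~\eqref{eq:harm} reads $\bar\partial\phi+\partial\psi=0$, while $\bar\partial\phi-\partial\psi=[\phi,\psi]$ holds for every smooth $h$. Hence $\bar\partial\Phi=\frac12[\Phi,\psi]$, and
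\[
t_k(z):=\tr[\Phi(z)^k]
\]
is holomorphic on $\HH$ for each $k\ge1$. It is real on $\RR\setminus\{0,1\}$, so it extends to $\CC\setminus\{0,1\}$ by Schwarz reflection.

We next determine $\Phi$ near $0$, $1$ and $\infty$. The harmonic measures of $(-\infty,0)$, $(1,\infty)$ and $(0,1)$ are
\begin{equation}\label{eq:hm}
\omega_-=\frac{\arg z}\pi,\qquad\omega_+=1-\frac{\arg(z-1)}\pi,\qquad\gamma=1-\omega_--\omega_+.
\end{equation}
They satisfy $2\pi i\,\partial\omega_-=1/z$ and $2\pi i\,\partial\omega_+=1/(1-z)$.

The map $g=\sigma^{\omega_-}$ is bounded and harmonic, and it agrees with $h$ on $(-\infty,0)$ and $(0,1)$. By the maximum principle, $\delta(h,g)$ is at most a constant times $\omega_+$, which tends to zero as $z\to0$.
Since $g$ is invariant under dilations, $h(rz)\to g(z)$ as $r\downarrow0$, uniformly on the closed upper half of the annulus $\frac12\le|z|\le2$.
After continuation by \eqref{eq:reflect} across the two real segments, the convergence is uniform on a full neighborhood of the closed unit semicircle.
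By (H2),
\[
2\pi i\,rz\,\phi(rz)\longrightarrow2\pi i\,z\,g(z)^{-1}\partial g(z)=\log\sigma
\]
uniformly on that semicircle.

At $z=1$ the same argument applies to $g=\rho^{\omega_+}$, with dilations centered at $1$ and error $O(\omega_-)$.
At infinity it applies to $g=\sigma^{1/2}e^{(1-\omega_-)L}\sigma^{1/2}$, where $L=\log(\sigma^{-1/2}\rho\sigma^{-1/2})$, with $r\to\infty$ and error $O(\gamma)$.
We obtain, in the closed upper half-plane,
\begin{equation}\label{eq:limits}
\lim_{z\to0}\Phi(z)=\log\sigma,\qquad\lim_{z\to1}\Phi(z)=\log\rho,\qquad\lim_{z\to\infty}\frac{\Phi(z)}z=\sigma^{-1/2}L\sigma^{1/2}.
\end{equation}

So the singularities of $t_k$ at $0$ and $1$ are removable, and $t_k(z)=O(|z|^k)$ at infinity. Thus $t_k$ is a real polynomial of degree at most $k$. By Newton's identities,
\[
\det(\lambda\one-\Phi(z))=\sum_{k=0}^de_k(z)\lambda^{d-k}
\]
with real polynomials $e_k$ of degree at most $k$ and $e_0=1$.
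The homogeneous polynomial $P=\sum_kw^ke_k(z/w)\lambda^{d-k}$ is monic in $\lambda$. By \eqref{eq:Phireal}, its roots are real for real $z,w$ with $w\ne0$ and $z/w\notin\{0,1\}$. By continuity they are real for all real $z,w$.
Take $B,C$ from Theorem~\ref{thm:lax} and put $A=B+C$. Then $\Phi(z)$ and $zA+(1-z)B$ have the same characteristic polynomial. This proves \eqref{eq:Qdef}, and \eqref{eq:limits} gives the three spectra.
\end{proof}

The matrices $A,B$ are not unique, but $\Qh_\alpha$ does not depend on their choice. We define $\Qh_0$ and $\Qh_1$ by the right-hand side of \eqref{eq:Qdef}.

\begin{example}
For $d=2$, the traceless parts of $A$ and $B$ are given by Bloch vectors $\mathbf a,\mathbf b$. Their spectra and that of $A-B$ give $|\mathbf a|=a$, $|\mathbf b|=b$ and $|\mathbf a-\mathbf b|=c$. Hence
\[
|\alpha\mathbf a+(1-\alpha)\mathbf b|^2=\alpha a^2+(1-\alpha)b^2-\alpha(1-\alpha)c^2.
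\]
Together with $\tr A=\log\det\rho$ and $\tr B=\log\det\sigma$, this proves \eqref{eq:qubit}.
\end{example}

\section{Dichotomies: The harmonic R\'enyi divergences}\label{sec:div}

Until Section~\ref{sec:classical}, $\rho$ and $\sigma$ are positive definite matrices of arbitrary trace.

\begin{lemma}\label{lem:alg}
We have $\Qh_0(\rho,\sigma)=\tr\sigma$ and $\Qh_1(\rho,\sigma)=\tr\rho$. For all $\alpha\in\RR$:
\begin{enumerate}[(1)]
\item $\Qh_\alpha(\rho,\sigma)=\tr[\rho^\alpha\sigma^{1-\alpha}]$ if $[\rho,\sigma]=0$.
\item $\Qh_\alpha$ is multiplicative over tensor products and additive over direct sums. In particular, $\Qh_\alpha(s\rho,t\sigma)=s^\alpha t^{1-\alpha}\Qh_\alpha(\rho,\sigma)$ for $s,t>0$.
\item $\Qh_\alpha(\sigma,\rho)=\Qh_{1-\alpha}(\rho,\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The values at $0$ and $1$ follow from the spectra of $B$ and $A$. For the rest, it suffices by uniqueness to exhibit the harmonic map.
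In (1) it is $\rho^{\omega_+}\sigma^{\omega_-}$, which gives $\Phi(z)=z\log\rho+(1-z)\log\sigma$.
In (2), the maps $h_1\ox h_2$ and $h_1\oplus h_2$ solve \eqref{eq:harm}, and they give $\Phi_1\ox\one+\one\ox\Phi_2$ and $\Phi_1\oplus\Phi_2$.
In (3) the map is $h(1-\bar z)$, and the claim follows from \eqref{eq:Phireal}.
\end{proof}

\subsection{Data processing under positive maps}

Let $T$ be a positive trace-preserving map on the $d\times d$ matrices. Every $T(Y)$ is supported on the support of $T(\one)$, and we take this subspace, of dimension $d'$, as the output space. Then $T(\rho)$ and $T(\sigma)$ are positive definite.

\begin{theorem}\label{thm:dpi}
We have $\Qh_\alpha(T(\rho),T(\sigma))\ge\Qh_\alpha(\rho,\sigma)$ for $0<\alpha<1$, and the reverse inequality for $\alpha>1$.
\end{theorem}

For $M\in\PP_d$ and $N\in\PP_{d'}$, define a positive map by
\[
S_{M,N}(Y)=N^{-1/2}\,T(M^{1/2}YM^{1/2})\,N^{-1/2}.
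\]
For $\theta\in[0,1]$, let $F(M,N,\theta)$ be the logarithm of its operator norm, where both spaces of complex matrices carry the Schatten norm $\|\cdot\|_{1/\theta}$.

\begin{lemma}\label{lem:convex}
$F$ is continuous and convex on $\PP_d\times\PP_{d'}\times[0,1]$. Moreover, $F(\one,\one,1)=0$ and $F(M,T(M),0)=0$ for all $M\in\PP_d$.
\end{lemma}

\begin{proof}
Continuity holds because the norm is the maximum of a jointly continuous function over a compact sphere, and it is nonzero.
Consider a geodesic $M_s=Ge^{sV}G^*$, $N_s=G'e^{sV'}G'^*$, $\theta_s=(1-s)\theta_0+s\theta_1$. Define an entire family of linear maps by
\[
S_\zeta(Y)=e^{-\zeta V'/2}\,G'^{-1}\,T\big(Ge^{\zeta V/2}Ye^{\zeta V/2}G^*\big)\,(G'^*)^{-1}e^{-\zeta V'/2}.
\]
By polar decomposition, $S_{s+it}$ differs from $S_{M_s,N_s}$ only by left and right multiplication of the input and output with unitaries. The two maps therefore have the same norm for every Schatten exponent.
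Stein's interpolation theorem for Schatten classes (see \cite{Beigi}) now gives
\[
F(M_s,N_s,\theta_s)\le(1-s)F(M_0,N_0,\theta_0)+sF(M_1,N_1,\theta_1).
\]

By the Russo--Dye theorem, a unital positive map has norm one with respect to $\|\cdot\|_\infty$ \cite[Ch.~2]{Bhatia}. Applied to $S_{M,T(M)}$, this gives $F(M,T(M),0)=0$. Applied to $T^*$, it gives $F(\one,\one,1)=0$ by duality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dpi}]
Let $h$ and $k$ be the harmonic maps of $(\rho,\sigma)$ and $(T(\rho),T(\sigma))$, and let $\gamma$ be as in \eqref{eq:hm}. Note that $0<\gamma<1$ on $\HH$.
By Lemmas~\ref{lem:sub} and~\ref{lem:convex}, the function $F(h,k,\gamma)$ is bounded and subharmonic on $\HH$. Its boundary values on the three intervals are
\[
F(\sigma,T(\sigma),0)=F(\one,\one,1)=F(\rho,T(\rho),0)=0.
\]
Hence it is non-positive. At every point of $\HH$, the map $S_{h,k}$ is thus a contraction for $\|\cdot\|_{1/\gamma}$, and its adjoint is a contraction for $\|\cdot\|_{1/(1-\gamma)}$.
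The adjoint maps $k$ to $h$, because $T^*$ is unital. The map itself takes $h^{-1/2}\rho h^{-1/2}$ to $k^{-1/2}T(\rho)k^{-1/2}$. Therefore
\begin{align}
\tr\big[k^{1/(1-\gamma)}\big]&\ge\tr\big[h^{1/(1-\gamma)}\big],\label{eq:below}\\
\tr\big[(k^{-1/2}T(\rho)k^{-1/2})^{1/\gamma}\big]&\le\tr\big[(h^{-1/2}\rho h^{-1/2})^{1/\gamma}\big].\label{eq:above}
\end{align}
We evaluate these inequalities at $z=\alpha+iy$ and let $y\downarrow0$.

If $0<\alpha<1$, then
\[
h=\one+y\,\partial_yh(\alpha)+O(y^2),\qquad1-\gamma=\frac y{\pi\alpha(1-\alpha)}+O(y^2).
\]
So the right-hand side of \eqref{eq:below} tends to $\tr e^{\Phi(\alpha)}=\Qh_\alpha(\rho,\sigma)$.

If $\alpha>1$, then
\[
\rho^{-1/2}h\rho^{-1/2}=\one+y\,\rho^{-1/2}\partial_yh(\alpha)\rho^{-1/2}+O(y^2),\qquad\gamma=\frac y{\pi\alpha(\alpha-1)}+O(y^2).
\]
The right-hand side of \eqref{eq:above} equals $\tr[(\rho^{-1/2}h\rho^{-1/2})^{-1/\gamma}]$, and it again tends to $\tr e^{\Phi(\alpha)}$.
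In both cases the same computation applies to the left-hand side.
\end{proof}

\subsection{The classical dichotomy}\label{sec:classical}

We use the following form of the BMV theorem.

\begin{theorem}[Stahl \cite{Stahl}]\label{thm:stahl}
For Hermitian matrices $B,C$ there is a positive measure $\mu$ on $[\lambda_{\min}(C),\lambda_{\max}(C)]$ such that $\tr e^{B+\alpha C}=\int e^{\alpha t}d\mu(t)$ for all $\alpha\in\RR$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We restrict every dichotomy to the support of $\sigma$, so that $\sigma$ is invertible. A positive map $T$ takes operators supported there to operators supported on the support of $T(\sigma)$.

\emph{Invertible $\rho$.} Apply Theorem~\ref{thm:stahl} to $B$ and $C=A-B$ from Theorem~\ref{thm:pencil}. Let $q$ be the image of $\mu$ under $t\mapsto r=e^t$, and put $dp=r\,dq$. Then
\begin{equation}\label{eq:moments}
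\Qh_\alpha(\rho,\sigma)=\int r^\alpha\,dq(r)=Q_\alpha(p,q)\qquad\forall\alpha\in\RR.
\end{equation}
The cases $\alpha=0,1$ show that $q$ and $p$ are probability measures. They are supported between the smallest and the largest eigenvalue of $\sigma^{-1/2}\rho\sigma^{-1/2}$.

\emph{General $\rho$.} Fix $0<\alpha<1$. We first claim that $\Qh_\alpha(\rho_1,\sigma)\le\Qh_\alpha(\rho_2,\sigma)$ for positive definite $\rho_1\le\rho_2$.
For $s>1$, apply Theorem~\ref{thm:dpi} to the pair $\big(\rho_1\oplus(s\rho_2-\rho_1),\,\sigma\oplus(s-1)\sigma\big)$ and the channel that adds the two diagonal blocks. By Lemma~\ref{lem:alg}, this gives $s\,\Qh_\alpha(\rho_2,\sigma)\ge\Qh_\alpha(\rho_1,\sigma)$. Now let $s\downarrow1$.

Call a sequence of invertible states $\rho_n\to\rho$ a \emph{regularization} of $\rho$ if $\rho_n\ge c_n\rho$ with $0<c_n\to1$. An example is $\rho_n=(1-\frac1n)\rho+\frac1n\sigma$, $n\ge2$. For every regularization,
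\begin{equation}\label{eq:reg}
\lim_n\Qh_\alpha(\rho_n,\sigma)=\inf\{\Qh_\alpha(\rho',\sigma):\rho'-\rho\text{ positive definite}\}.
\end{equation}
Indeed, each $\rho'$ on the right eventually dominates $\rho_n$, which bounds the upper limit. Conversely, $\rho'=(1+\frac1n)c_n^{-1}\rho_n$ occurs on the right, and homogeneity bounds the lower limit.

The measures $q_n$ of $(\rho_n,\sigma)$ are supported in a common compact interval of $[0,\infty)$. By \eqref{eq:moments} and \eqref{eq:reg}, all their weak limit points have the same moments $\int r^\alpha$ for $0<\alpha<1$.
By analyticity these moments agree for all $\alpha>0$, so the limit points coincide. Hence $q_n$ converges weakly to a probability measure $q$ that does not depend on the regularization.
Put $dp=r\,dq$ and $\Qh_\alpha(\rho,\sigma):=Q_\alpha(p,q)$. Then
\begin{equation}\label{eq:regall}
\Qh_\alpha(\rho,\sigma)=\lim_n\Qh_\alpha(\rho_n,\sigma)\qquad\forall\alpha>0.
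\end{equation}
In particular, $p$ is a probability measure. For invertible $\rho$, the constant regularization shows that the two definitions agree.

\emph{The four properties.} Tensor products of regularizations are regularizations, and so are their images under $T$. If $[\rho,\sigma]=0$, the example above commutes with $\sigma$.
By \eqref{eq:regall}, the commuting formula and multiplicativity in Lemma~\ref{lem:alg}, as well as Theorem~\ref{thm:dpi}, therefore extend to all dichotomies for $\alpha>0$.
This gives \ref{it:c} for $\alpha\ne1,\infty$. The two remaining orders follow by taking limits, since $dp/dq$ is bounded.
In \ref{it:a}, \ref{it:b} and \ref{it:d}, the classical dichotomies being compared have the same finite R\'enyi divergences for all $\alpha>0$; for \ref{it:d} this is Lemma~\ref{lem:alg}(3). They are interconvertible by the sufficiency theorem of \cite{GLW}.
\end{proof}

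\section{Constraints on classical simulations}\label{sec:constraints}

We now consider an arbitrary simulation and write $\QQ_\alpha(\rho,\sigma)=Q_\alpha(p,q)$.
The proofs rest on bounds that hold for every additive quantum R\'enyi divergence. They are not new: see \cite[Secs.~4.2--4.3]{Tomamichel}, \cite{Matsumoto}, and \cite{Rubboli} for the maximal additive divergence at $\alpha>2$. We include the short arguments for the upper bounds.

\begin{lemma}\label{lem:bounds}
Let a simulation be admissible at $\alpha\in(1,\infty)$, and let $\rho,\sigma$ be invertible states. Then
\begin{equation}\label{eq:minmax}
Q^{\min}_\alpha(\rho,\sigma)\le\QQ_\alpha(\rho,\sigma)\le Q^{\max}_\alpha(\rho,\sigma).
\end{equation}
If $\alpha\ge2$, then also
\begin{equation}\label{eq:upper}
\QQ_\alpha(\rho,\sigma)\le\tr[Y^{\alpha-1}],\qquad Y=\rho^{\frac\alpha{2(\alpha-1)}}\sigma^{-1}\rho^{\frac\alpha{2(\alpha-1)}}.
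\end{equation}
\end{lemma}

\begin{proof}
The lower bound is the minimality of $D^{\min}_\alpha$ \cite{Tomamichel}.
For the upper bound in \eqref{eq:minmax}, let $\sum_jr_jE_j$ be the spectral decomposition of $\sigma^{-1/2}\rho\sigma^{-1/2}$, and put
\begin{equation}\label{eq:reverse}
\hat q_j=\tr[\sigma E_j],\qquad\hat p_j=r_j\hat q_j.
\end{equation}
Preparing $\sigma^{1/2}E_j\sigma^{1/2}/\hat q_j$ on input $j$ maps $(\hat p,\hat q)$ to $(\rho,\sigma)$, and $Q_\alpha(\hat p,\hat q)=Q^{\max}_\alpha(\rho,\sigma)$.

For \eqref{eq:upper}, let $\mathcal E$ be the pinching by the $N$ spectral projections of $\rho$. The pinching inequality $\sigma^{-1}\le N\mathcal E(\sigma^{-1})$ gives $\tau:=(N\mathcal E(\sigma^{-1}))^{-1}\le\sigma$.
The dichotomy $(\rho\oplus0,\tau\oplus(\sigma-\tau))$ commutes, and adding its blocks yields $(\rho,\sigma)$. Hence
\[
\QQ_\alpha(\rho,\sigma)\le\tr[\rho^\alpha\tau^{1-\alpha}]=N^{\alpha-1}\tr[\mathcal E(Y)^{\alpha-1}]\le N^{\alpha-1}\tr[Y^{\alpha-1}],
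\]
where the last step uses convexity of $x^{\alpha-1}$. Apply this to $n$ copies, for which $N\le(n+1)^d$, take the $n$th root, and let $n\to\infty$.
\end{proof}

\subsection{Large orders: The BMV measure}

For nearby states and large orders, the bound \eqref{eq:upper} meets the lower bound in \eqref{eq:minmax}.

\begin{proof}[Proof of Theorem~\ref{thm:bmv}]
Fix $t>0$ and put $\alpha=t/\eps$. For the dichotomy $(\rho_\eps,\sigma)$, the matrix in the definition of $Q^{\min}_\alpha$ is
\[
\sigma^{\frac1{2\alpha}}(\one+\eps K)\sigma^{\frac1{2\alpha}}=\one+\alpha^{-1}(\log\sigma+tK)+O(\alpha^{-2}).
\]
From $\sigma=\rho_\eps-\eps\sigma^{1/2}K\sigma^{1/2}$ we get $\rho_\eps^{-1/2}\sigma\rho_\eps^{-1/2}=\one-\eps K+O(\eps^2)$. Hence the matrix in \eqref{eq:upper} is
\[
Y=\rho_\eps^{\frac1{2(\alpha-1)}}\big(\one+\eps K+O(\eps^2)\big)\rho_\eps^{\frac1{2(\alpha-1)}}=\one+\alpha^{-1}(\log\sigma+tK)+O(\alpha^{-2}).
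\]
With $\eta_\eps=(dp_\eps/dq_\eps)^{1/\eps}$, Lemma~\ref{lem:bounds} therefore gives
\begin{equation}\label{eq:momconv}
\int\eta_\eps^t\,dq_\eps=\QQ_{t/\eps}(\rho_\eps,\sigma)\longrightarrow\tr e^{\log\sigma+tK}\qquad\forall t>0.
\end{equation}

Let $\kappa=\lambda_{\max}(K)$. Letting $\alpha\to\infty$ in \eqref{eq:minmax} at fixed $\eps$ shows that $dp_\eps/dq_\eps\le1+\eps\kappa$ almost surely. So $\eta_\eps$ takes values in $[0,e^\kappa]$.
By \eqref{eq:momconv} for integer $t$ and the Weierstrass theorem, its law converges weakly. The moments of the limit are given by \eqref{eq:momconv} for all $t>0$.
They tend to $\tr\sigma=1$ as $t\downarrow0$, so the limit has no atom at $0$. Taking logarithms proves the claim; the value $-\infty$ occurs with probability tending to zero.
\end{proof}

\begin{remark}
To deduce the BMV conjecture, let $H$ be Hermitian and $V\ge0$. Take $\sigma=e^H/\tr e^H$ and $K=v\one-V$ with $v=\tr[\sigma V]$. Then $\lambda_{\max}(K)\le v$, so \eqref{eq:bmvlimit} expresses $t\mapsto\tr e^{H-tV}$ as the Laplace transform of a positive measure on $[0,\infty)$.
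\end{remark}

\begin{remark}
Unlike the Nussbaum--Szko\l a distributions, a simulation as in Theorem~\ref{thm:bmv} cannot use a bounded number of outcomes, even on qubits. Otherwise $\mu_{\sigma,K}$ would have finite support.
Let $X,Z$ denote the Pauli matrices, and take $\sigma\propto e^{aX}$ with $a>0$ and $K=Z$. Then
\[
2\cosh a\int e^{t(x-1)}d\mu_{\sigma,K}(x)=2e^{-t}\cosh\sqrt{a^2+t^2}=1+\frac{a^2}{2t}+O(t^{-2})
\]
as $t\to\infty$. For a finitely supported measure, the convergence would be exponentially fast.
\end{remark}

\subsection{Order one: The threshold $\alpha=2$}

\begin{proof}[Proof of Theorem~\ref{thm:umegaki}]
For a classical dichotomy with $r=dp/dq$, Taylor's formula gives
\[
c_\alpha:=\frac{Q_\alpha(p,q)-1}{\alpha(\alpha-1)}=\int\Big(\int_1^r(r-s)s^{\alpha-2}\,ds\Big)dq,\qquad\alpha>1.
\]
At $\alpha=1$ the right-hand side equals $D_1(p,q)$. It is the integral of $s^{\alpha-2}$ against a positive measure that does not depend on $\alpha$. So H\"older's inequality yields
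\begin{equation}\label{eq:holder}
c_\alpha\le D_1(p,q)^{1-\theta}c_\beta^{\,\theta},\qquad\theta=\frac{\alpha-1}{\beta-1},\quad1<\alpha<\beta.
\end{equation}

We apply this to the image of $(\rho_\eps,\sigma)$, with $\rho_\eps$ as in \eqref{eq:rhoeps}, $K=X$ and $\sigma=e^{uZ}/(2\cosh u)$, $u>0$. Here
\[
\rho_\eps=\frac{e^{uZ}+\eps X}{2\cosh u},\qquad Q^{\min}_\alpha=\frac{\tr[(e^{uZ/\alpha}+\eps X)^\alpha]}{2\cosh u},\qquad Q^{\max}_\beta=\tr[\sigma(\one+\eps X)^\beta].
\]
For $v>0$, the eigenvalues of $e^{vZ}+\eps X$ are $e^{\pm v}\pm\eps^2/(2\sinh v)+O(\eps^4)$. Up to terms of order $\eps^4$, we find
\begin{gather*}
\frac{Q^{\min}_\alpha-1}{\alpha(\alpha-1)}=\frac{\eps^2}2\,\frac{\sinh(u-u/\alpha)}{(\alpha-1)\sinh(u/\alpha)\cosh u},\\
D(\rho_\eps,\sigma)=\frac{\eps^2}2\,\frac u{\sinh u\cosh u},\qquad\frac{Q^{\max}_\beta-1}{\beta(\beta-1)}=\frac{\eps^2}2.
\end{gather*}
Insert the bounds \eqref{eq:minmax} into \eqref{eq:holder}, divide by $\eps^2/2$ and let $\eps\to0$:
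\[
\frac{\sinh(u-u/\alpha)}{(\alpha-1)\sinh(u/\alpha)\cosh u}\le\Big(\frac u{\sinh u\cosh u}\Big)^{1-\theta}.
\]
Comparing exponential rates as $u\to\infty$ gives $-2/\alpha\le-2(1-\theta)$, which is $\beta\le\alpha+1$. Now let $\alpha\downarrow1$.
\end{proof}

\subsection{Convertibility}

If \eqref{eq:functor} held, the integrals of convex functions against the measures $\mu_{\sigma,K}$ could not increase under channels. We show that they can increase under the partial trace over one of two qubits.

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Suppose a simulation satisfies \ref{it:a}, \ref{it:b} and \eqref{eq:functor}. It is then admissible at all orders, so Theorem~\ref{thm:bmv} applies.
The classical dichotomy \eqref{eq:reverse} of $(\rho_\eps,\sigma)$ has likelihood ratios within $\eps\|K\|$ of $1$. By \ref{it:a} and \eqref{eq:functor} it can be converted to $(p_\eps,q_\eps)$, so the same bound holds for $dp_\eps/dq_\eps$.
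Consequently,
\[
\xi_\eps=\eps^{-1}\Big(\frac{dp_\eps}{dq_\eps}-1\Big)
\]
is bounded by $\|K\|$ and differs from $\eps^{-1}\log(dp_\eps/dq_\eps)$ by $O(\eps)$ uniformly.
It follows that $\mu_{\sigma,K}$ has compact support, that \eqref{eq:bmvlimit} holds for all $t\in\CC$, and that
\begin{equation}\label{eq:fconv}
\int f(\xi_\eps)\,dq_\eps\longrightarrow\int f\,d\mu_{\sigma,K}
\end{equation}
for continuous $f$. If $f$ is convex, the left-hand side is a classical $f$-divergence up to a constant, so it cannot increase under stochastic maps.

For $a>0$ and $m,s\in\RR$, put $\tau=e^{aX}/(2\cosh a)$ and
\[
\sigma=\tau\ox\tfrac12\one,\qquad K_s=Z\ox\one+s\,(X-m\one)\ox Z,\qquad\mu_s=\mu_{\sigma,K_s}.
\]
Then $\tr[\sigma K_s]=0$. With the entire function $C(a,t)=\cosh\sqrt{a^2+t^2}$, the Laplace transform of $\mu_s$ is
\begin{align*}
G_s(t)&=\frac1{2\cosh a}\sum_\pm e^{\mp mst}\,C(a\pm st,t)\\
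&=G_0(t)+\frac{s^2t^2}{2\cosh a}\,(\partial_a^2-2m\partial_a+m^2)C(a,t)+O(s^4),
\end{align*}
locally uniformly in $t\in\CC$. In particular, $\mu_0=\mu_{\tau,Z}$.
Tracing out the second qubit maps the dichotomy $(\rho_\eps,\sigma)$ built from $(\sigma,K_s)$ to the one built from $(\tau,Z)$. By \eqref{eq:functor} and \eqref{eq:fconv},
\begin{equation}\label{eq:cx}
\int f\,d\mu_s\ge\int f\,d\mu_0\qquad\text{for all convex }f:\RR\to\RR.
\end{equation}

Take $f(x)=\frac12x^2-\pi^{-2}\cos(\pi x)$, for which $f''(x)=1+\cos(\pi x)\ge0$.
Since $\int f\,d\mu_s=\frac12G_s''(0)-\pi^{-2}\operatorname{Re}G_s(i\pi)$, we obtain
\[
\int f\,d\mu_s-\int f\,d\mu_0=\frac{s^2}{2\cosh a}\big(g''(a)-2mg'(a)+m^2g(a)\big)+O(s^4),
\]
where $g$ is the entire function
\[
g(a)=C(a,0)+C(a,i\pi)=\cosh a+\cos\sqrt{\pi^2-a^2}=\tfrac12a^2+O(a^4).
\]
For $m=2/a$, the bracket equals $1-4+2+O(a^2)$. Choosing first $a$ and then $s\ne0$ small enough contradicts \eqref{eq:cx}.
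\end{proof}

For Corollary~\ref{cor:rate} we use a theorem of Mu, Pomatto, Strack and Tamuz \cite[Thm.~1]{MPST}. Let two classical dichotomies have bounded log-likelihood ratios. Suppose that the R\'enyi divergences of the first strictly exceed those of the second, for all $\alpha\in(0,\infty]$ and both orderings of the arguments. Then $n$ copies of the first can be converted to $n$ copies of the second for all sufficiently large $n$.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The states $\rho_2,\sigma_2$ have the same support, so both log-likelihood ratios are bounded by construction.
By parts \ref{it:c} and \ref{it:d} of Theorem~\ref{thm:main},
\[
D_\alpha(p_1,q_1)\ge D_\alpha(p_2,q_2),\qquad D_\alpha(q_1,p_1)\ge D_\alpha(q_2,p_2)\qquad\forall\alpha\in(0,\infty].
\]
If $p_1=q_1$, then $p_2=q_2$ and there is nothing to prove. Otherwise the left-hand sides are positive. Choose integers with $R<l/k<1$. By additivity, the quoted theorem applies to $(p_1,q_1)^{\ox k}$ and $(p_2,q_2)^{\ox l}$. Discarding surplus copies gives the claim.
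\end{proof}

Theorem~\ref{thm:bmv} shows that all simulations that are admissible at every order have the same limit for nearby invertible states. We do not claim that they agree elsewhere, and we leave it open whether they all give \eqref{eq:qubit} on qubits. We also leave open whether Theorem~\ref{thm:main} extends to infinite dimensions.

\end{document}
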